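# DIMENSION AND RATE OF CONVERGENCE OF FLOWS FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Helmke showed that a gradient flow on projective space solves a linear programme at an exponential rate proportional to the gap μ between the two best vertex values. We show that, for every $k\ge2$, a non-gradient flow on a product of projective spaces approaches the optimum at a rate of order $\mu^{1/k}$. We then bound the dimension which such a gain requires. Consider a real algebraic family of flows on a compact $d$-manifold, parametrised by the costs in the unit ball, for a polytope of dimension $n$. Suppose that for generic costs there are linearly stable equilibria, and that all of them represent the optimal vertex and attract at a rate at least $\mathrm{const}\cdot\delta^\alpha$, where δ is the least gap between any two vertex values. We prove that $\alpha\ge n/(n+d)$. Algebraicity is needed only near the equilibria for zero cost. In that class the bound is attained for every product of simplices whenever $n$ divides $d$.

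## 1. Introduction

Differential equations which converge to the solution of a discrete problem are a basic model of analog computation. When the answer is a stable equilibrium, the eigenvalues of the linearisation provide a natural measure of speed; see Ben-Hur, Siegelmann and Fishman [2].

Building on work of Brockett [3], Helmke [8] studied the flow

$$\dot\xi=2(N-\xi'N\xi)\xi,\qquad N=\operatorname{diag}(c'v_1,\dots,c'v_m),\tag{1.1}$$

on $\mathbb{RP}^{m-1}$, which maximises $c'x$ over the polytope with vertices $v_1,\dots,v_m$. Its rate of convergence is $2\mu$, where μ is the gap between the two best vertex values, and his time estimates are proportional to $1/\mu$. He remarked that non-symmetric perturbations of $N$ might be useful, and asked for a realisation theory in which the dimension of the manifold is minimised. Later analyses of Faybusovich's interior point flow and of Fisher–Rao gradient flows also give rates which are linear in a gap [1, 14]. Muehlebach and Jordan [13] have obtained continuous time lower bounds in the different setting of gradient-based minimisation of smooth functions.

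In this note we relate the rate to the dimension. The linear dependence on μ cannot be improved within Helmke's gradient method, but other flows replace it by any positive power. For an $n$-dimensional polytope and a $d$-dimensional manifold, we show that the exponent of the rate at the stable equilibria is at least $n/(n+d)$. Here the costs range over the unit ball, false stable equilibria are excluded, and the vector field is assumed polynomial near the equilibria for zero cost. With the exponent measured against the least gap between vertex values, the bound is sharp when $n$ divides $d$ for both examples of [8], the simplex and the stochastic matrices. For arbitrary smooth vector fields we prove the weaker bound $1/(d+1)$.

The constructions use the classical fact that a perturbation of size $u$ can split a Jordan block of order $k$ by $|u|^{1/k}$ [10], an effect which is exploited in optical sensors [9]. The lower bound uses the logarithmic form attached to a real semialgebraic chain, as in Brown and Dupont [4], and a vanishing argument in the spirit of the Kollár–Shokurov connectedness theorem.

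Section 2 contains the definitions and the fast flows (Theorems 2.2 and 2.4). The lower bound is Theorem 3.3. Section 4 discusses its scope.

## 2. The linear programming problem

Let $P\subset\mathbb R^n$ be a polytope of dimension $n\ge1$, with vertices $v_1,\dots,v_m$ and diameter $R$. We consider costs with $|c|\le1$ and put

$$\delta(c)=\min_{i\ne j}|c'(v_i-v_j)|.$$

A cost is *generic* if $\delta(c)>0$. It then has a unique optimal vertex $v(c)$, and

$$\mu(c)=\min_{v_j\ne v(c)}c'(v(c)-v_j)\ge\delta(c).$$

Let $M$ be a compact smooth manifold of dimension $d$, without boundary. Consider

$$\dot\xi=X(\xi,c),\qquad x=\phi(\xi),\tag{2.1}$$

where $X$ is smooth in both arguments and $\phi:M\to P$ is smooth and onto. An equilibrium is a *sink* if all eigenvalues of its linearisation $A$ have negative real part. Its *rate* is $\rho=-\max\operatorname{Re}\operatorname{spec}A$.

We call (2.1) a *realisation* of $P$ if, for each generic $c$, there is a sink and every sink satisfies $\phi(\xi)=v(c)$. We use three further terms for a realisation.

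* It has *exponent* $\alpha>0$ if $\rho\ge K\delta(c)^\alpha$ at all sinks for all generic $c$, with a constant $K>0$.
* It is *global* if, for each generic $c$, almost every solution converges to a sink.
* It is *algebraic at rest* if $M$ is a nonsingular real algebraic subset of a Euclidean space and $X$ agrees with a polynomial map near each point $(\xi,0)$ with $X(\xi,0)=0$.

Multiplying $X$ by a smooth positive function does not change the exponent, so nothing is gained by rescaling time. We embed projective spaces as sets of rank one projectors. Then (1.1) is a global polynomial realisation with exponent one, and no realisation by the gradient method of [8] has a smaller exponent.

**PROPOSITION 2.1.** *Suppose that a realisation has $X=\operatorname{grad}(c'\phi)$ for a fixed Riemannian metric. Then $\rho\le\mathrm{const}\cdot\mu(c)$ at every sink, for all generic $c$.*

PROOF. Let ξ be a sink for $c$. Since $\phi(\xi)$ is a vertex, ξ maximises $b'\phi$ for an open set of vectors $b$, so $d\phi(\xi)=0$. Thus ξ is an equilibrium for every cost. Its linearisation is self-adjoint and linear in the cost, with a bound independent of ξ.

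Project $c$ orthogonally to a cost $c_0$ for which its two best vertices tie. Then $|c-c_0|\le\mathrm{const}\cdot\mu(c)$. If ξ were a sink for $c_0$, it would remain one for nearby generic costs with a different optimum. Hence the largest eigenvalue at $c_0$ is non-negative, and that at $c$ is at least $-\mathrm{const}\cdot|c-c_0|$. ∎

Fix $k\ge2$, and let $e_0,\dots,e_{k-1}$ be the standard basis of $\mathbb R^k$. Let $J(u)$ be the companion matrix of $y^{(k)}=uy$. It has ones on the superdiagonal, $u$ in the lower left corner and zeros elsewhere. For each pair $i<j$ take a copy of $\mathbb{RP}^{2k-1}$, with unit representatives $\xi=(\xi^+,\xi^-)\in\mathbb R^k\oplus\mathbb R^k$, and the flow

$$\dot\xi=(N_{ij}-\xi'N_{ij}\xi)\xi,\qquad N_{ij}=J(u)\oplus J(-u),\qquad u=c'(v_i-v_j)/R.\tag{2.2}$$

Note that $\|N_{ij}\|\le1$. Put $p_{ij}=|\xi^+|^2$ and $p_{ji}=|\xi^-|^2$.

Let the indices $1,\dots,m$ enter a knockout contest in order, each newcomer playing the current winner, with $i$ beating $j$ with probability $p_{ij}$. Let $\theta_i$ be the probability that $i$ wins the contest, and set $\phi=\sum\theta_iv_i$. This is a polynomial map into $P$. Taking $p_{ji}$ independent of $i<j$ shows that it is onto.

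**THEOREM 2.2.** (a) *The product of the flows* (2.2) *is a global polynomial realisation of $P$ with exponent $1/k$.*

(b) *Start every factor at $\xi^\pm=e_0/\sqrt2$. For generic $c$ and $0<\varepsilon<R$, one has $|\phi(\xi(t))-v(c)|\le\varepsilon$ whenever*

$$t\ge\frac{k^2}{8}\Big(\frac R{\mu(c)}\Big)^{1/k}\log\frac{4k^3mR}{\varepsilon}.\tag{2.3}$$

PROOF. Consider one factor. By symmetry assume $u>0$, and put $\lambda=u^{1/k}\le1$ and $\kappa=1-\cos(\pi/k)\ge4/k^2$. The solutions of (2.2) are the lines through $e^{tN_{ij}}\xi(0)$. The eigenvalues of $N_{ij}$ are λ times the $2k$-th roots of unity. So there is exactly one sink. It has rate $\kappa\lambda$, satisfies $\xi^-=0$, and attracts the complement of a hyperplane. At the sink of the product the optimal vertex wins all its games. This proves (a).

In (b), the components of $\xi^\pm(t)$ are, up to a common factor, the derivatives of orders $0,\dots,k-1$ of

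$$y_\pm(t)=\frac1k\sum_{\zeta^k=\pm u}e^{\zeta t}.$$

Each derivative of $y_-$ has modulus at most $e^{(1-\kappa)\lambda t}$. If $e^{\kappa\lambda t}\ge2k$, then $y_+\ge e^{\lambda t}/2k$, and therefore

$$|\xi^-(t)|^2\le4k^3e^{-2\kappa\lambda t}.$$

For smaller $t$ this inequality is trivial. If $v_i$ is optimal, then $\theta_i\ge\prod_{j\ne i}p_{ij}\ge1-\sum_{j\ne i}p_{ji}$. Hence

$$|\phi(\xi(t))-v_i|\le4k^3mR\exp\big(-2\kappa(\mu/R)^{1/k}t\big),$$

which gives (2.3). ∎

REMARK. If $k\ge\log(R/\mu_0)$, the factor $(R/\mu)^{1/k}$ is at most $e$ for all costs with $\mu\ge\mu_0$. The factor $1/\mu_0$ in the time estimates of [8] is thus replaced by a power of $\log(1/\mu_0)$, with a dimension which grows like $\log(1/\mu_0)$.

To save dimensions we use a nonlinear comparison of two numbers. For $\xi=(\xi_0,\dots,\xi_{k-1})\in S^{k-1}$, consider

$$\dot\xi=F-(\xi'F)\xi,\qquad F=(\xi_1,\dots,\xi_{k-1},u\xi_0^2)'.\tag{2.4}$$

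For $u=0$ its only equilibria are $\pm e_0$.

**LEMMA 2.3.** *There are $u_k,K>0$ such that, for $0<|u|\le u_k$, the flow* (2.4) *has a source and a sink $p$, and every solution other than the source converges to $p$. Moreover $\operatorname{sign}(u)p_0>1/2$, and the rate of $p$ is at least $K|u|^{1/k}$.*

PROOF. By the symmetry $(\xi,u)\mapsto(-\xi,-u)$, assume $u=\lambda^k$ with $\lambda>0$. The solutions are $\xi=Y/|Y|$, where

$$Y=(y,\dot y,\dots,y^{(k-1)}),\qquad y^{(k)}=uy^2/|Y|.$$

We classify them by signs, as in Kiguradze's lemma [12]. Since $y$ is analytic and not identically zero, $y^{(k)}$ is non-negative with isolated zeros. By downward induction, each $y^{(j)}$ with $j<k$ is eventually strictly monotone and of constant sign $s_j$. Put $s_k=1$.

For large $t$ there is an interval of length $1/\lambda$, with endpoint $t$, on which $|y|\le|y(t)|$. On that interval,

$$\sup|y^{(j)}|\le\mathrm{const}\big(\lambda^j\sup|y|+\lambda^{j-k}\sup|y^{(k)}|\big).$$

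As $|y^{(k)}|\le\lambda^k|y|$, we obtain

$$|y^{(j)}(t)|\le C\lambda^j|y(t)|,\qquad j<k,\tag{2.5}$$

where $C$ depends only on $k$.

If $s_j=s_{j+1}$ for some $j$, then $|y^{(j)}|$, and hence $|y|$, eventually increases. By (2.5), $y^{(k)}$ is then bounded below by a positive constant, so all the signs are positive. Otherwise the signs alternate. Thus $s_j=\epsilon^{k-j}$ for all $j$, with $\epsilon=\pm1$.

Put $z_j=(\epsilon\lambda)^{-j}y^{(j)}/y$ and $\tau=\epsilon\lambda t$. For large $t$, the point $(z_1,\dots,z_{k-1})$ lies in $Q=[0,C]^{k-1}$ and satisfies

$$\frac{dz_j}{d\tau}=z_{j+1}-z_1z_j\quad(1\le j<k),\qquad z_k=\Big(1+\sum_{j=1}^{k-1}\lambda^{2j}z_j^2\Big)^{-1/2}.\tag{2.6}$$

For $\lambda=0$ this is the projectivised linear flow of $J(1)$. By the Perron–Frobenius theorem, its solutions from $Q$ converge uniformly to $(1,\dots,1)$. The eigenvalues there are $\zeta-1$, where $\zeta^k=1$ and $\zeta\ne1$.

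Consequently there are an ellipsoid $U$ about this point and a time $\tau_0$ with the following properties for all small λ. The flow (2.6) maps $U$ into itself, contracts it exponentially, and carries $Q$ into $U$ in time $\tau_0$. So $U$ contains a unique equilibrium $z(\lambda)$, which tends to $(1,\dots,1)$ as $\lambda\to0$.

If $\epsilon=1$, our solution converges to $z(\lambda)$. If $\epsilon=-1$, it stays in $Q$, and therefore in $U$, as $\tau\to-\infty$. By contraction it then equals $z(\lambda)$.

For each sign ϵ, the point $z(\lambda)$ gives one equilibrium of (2.4). It lies near $\epsilon^ke_0$ and has eigenvalues $\epsilon\lambda(\zeta-1+o(1))$. These two equilibria are the sink and the source. ∎

**THEOREM 2.4.** *Let $k\ge2$.*

(a) *Every $P$ has a global realisation on $(S^{k-1})^{m-1}$ with exponent $1/k$. It is algebraic at rest, is affine in $c$, and has exactly one sink for each generic $c$.*

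(b) *If $P$ is a product of simplices, there is such a realisation on $(S^{k-1})^n$.*

(c) *For $P=[0,1]^n$, the vector field in* (b) *is polynomial everywhere and $\rho\ge\mathrm{const}\cdot\mu^{1/k}$.*

PROOF. Choose a smooth $\chi:\mathbb R\to[0,1]$ which is $0$ on $(-\infty,-1/2]$ and $1$ on $[1/2,\infty)$. For $(\xi^1,\dots,\xi^{m-1})\in(S^{k-1})^{m-1}$, define

$$a_1=v_1,\qquad a_{i+1}=a_i+\chi(\xi^i_0)(v_{i+1}-a_i),\qquad\phi=a_m.$$

Then φ maps onto $P$. Let $\xi^i$ obey (2.4) with $u=(u_k/R)\,c'(v_{i+1}-a_i)$. For $c=0$ the equilibria have $\xi^i=\pm e_0$. All the $a_i$ are constant near these points, so the system is algebraic at rest.

Let $c$ be generic. Suppose that, for almost all initial values of the first $i-1$ factors, $a_i(t)$ eventually equals the best of $v_1,\dots,v_i$. From then on the $i$-th factor is autonomous, with $u\ne0$. Its evolution up to that time is a diffeomorphism of the sphere. By Lemma 2.3, all but one of its initial values therefore lead to its sink, and then $a_{i+1}(t)$ eventually equals the best of $v_1,\dots,v_{i+1}$. Induction and Fubini's theorem give convergence almost everywhere.

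The linearisation is block triangular. So an equilibrium is a sink exactly when each factor is at its own sink. There $|u|\ge u_k\delta(c)/R$ in every factor, which proves (a).

For (b), take the product of the realisations of the simplices, and note that $\delta(c)$ is at most the corresponding gap in each factor. For the cube, each factor is (2.4) with $u=u_kc_i$, and $\mu(c)=\min|c_i|$. This gives (c). ∎

## 3. Lower bounds

We start with a standard consequence of perturbation theory [10].

**LEMMA 3.1.** *Suppose that a matrix $A_0$ has an eigenvalue with non-negative real part. Then there is a constant $C$ such that every $A$ near $A_0$ has an eigenvalue with real part at least $-C\|A-A_0\|$.*

PROOF. The mean of the eigenvalues of $A$ which issue from the given one is an analytic function of $A$, by the contour integral for the spectral projection. One of these eigenvalues has real part at least that of the mean. ∎

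**PROPOSITION 3.2.** *Every smooth realisation of dimension $d$ and exponent α satisfies $\alpha\ge1/(d+1)$.*

PROOF. We may assume $\alpha d<1$. Fix a generic $c$ and consider the costs $sc$, $0<s\le1$. By compactness, the rate bound and the implicit function theorem, a sink for $s=1$ continues to a smooth curve of sinks $\xi(s)$. Since $|\det A|\ge\rho^d$,

$$|d\xi/ds|\le\mathrm{const}\cdot\|A^{-1}\|\le\mathrm{const}\cdot s^{-\alpha d}.$$

So $\xi(s)$ has a limit $\xi(0)$, at distance $O(s^{1-\alpha d})$. This equilibrium is not a sink. Otherwise it would continue to all small costs, and $v(\cdot)$ would have a limit at $0$. Lemma 3.1 now gives $s^\alpha\le\mathrm{const}\cdot s^{1-\alpha d}$, so $\alpha\ge1-\alpha d$. ∎

Our main result takes account of all $n$ directions in which the cost can vary.

**THEOREM 3.3.** *Let $P$ have dimension $n$. Every realisation of $P$ which is algebraic at rest, with dimension $d$ and exponent α, satisfies*

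$$\alpha\ge\frac n{n+d}.$$

The idea is to estimate $\det A$ in two ways. The rate bound allows it to vanish to order at most $\alpha d$. A tie at which the sink is lost forces it to vanish to order at least $1-\alpha$. We have to show, in effect, that $n$ such contributions add, however singular the variety of equilibria may be.

Besides resolution of singularities and the basic properties of semialgebraic sets and local cohomology, we use three published facts. Varieties are complex, and snc stands for simple normal crossings.

**(F1)** (Seidenberg [15].) A $\mathbb C$-derivation of a finitely generated integral $\mathbb C$-algebra maps the integral closure into itself.

**(F2)** (Deligne [5]; see also [4].) Let $Y$ be smooth and projective of dimension $n$, and let $D_0$ be an snc divisor. Every class in $H^n(Y\setminus D_0,\mathbb C)$ is the sum of the class of a rational $n$-form with at most simple poles, all along $D_0$, and a class of weight at most $2n-1$. The latter has a closed smooth logarithmic representative whose local terms contain at most $n-1$ factors $dx_a/x_a$, the $x_a$ being equations of components of $D_0$.

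**(F3)** (Relative Kawamata–Viehweg vanishing [11, Theorem 1-2-3].) Let $f:Y\to V$ be a birational morphism of projective varieties, with $Y$ smooth and $V$ normal. Let $B$ be a rational combination of Cartier divisors on $V$ such that the fractional part of $f^*B$ has snc support. Then $R^pf_*\mathcal O(K_Y-\lfloor f^*B\rfloor)=0$ for $p>0$.

PROOF OF THEOREM 3.3. Suppose that $\alpha<n/(n+d)$. Since δ is bounded, we may increase α slightly and assume it rational. Choose numbers $0<w_1<\dots<w_n$, linearly independent over $\mathbb Q$, with

$$\sum_i w_i>\alpha(n+d)w_n.\tag{3.1}$$

Denote the linear forms $c\mapsto c'(v_i-v_j)$, $i<j$, by $\ell_1,\ell_2,\dots$.

*Step 1. A component of the set of sinks.* Fix a vertex $v$, and let $\mathcal N$ be the closed cone of costs for which it is optimal. Choose a flag of faces $0=\mathcal N_0\subset\dots\subset\mathcal N_n=\mathcal N$, with $\dim\mathcal N_i=i$, and choose $g_i$ in the relative interior of $\mathcal N_i$. Introduce coordinates by $c=\sum z_ig_i$. For small $t>0$ we have

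$$|z_i|\asymp t^{w_i}\ \text{for all }i,\quad c\in\mathcal N\quad\Longrightarrow\quad z_1,\dots,z_n>0.\tag{3.2}$$

Indeed, a linear form which is non-negative on $\mathcal N$ and exposes $\mathcal N_{i-1}$ has the sign of $z_i$ at such a point.

Let Σ be the set of pairs $(\xi,c)$ with $|c|<r$ and ξ a sink for $c$. It is a manifold on which $c$ is a local coordinate system. For small $r$, compactness shows that $X$ is polynomial on each of finitely many balls covering $\overline\Sigma$. So Σ is semialgebraic and has finitely many components. The map φ takes vertex values on a dense subset of Σ, and is therefore constant on each component.

Along $c(t)=\sum t^{w_i}g_i$, every non-zero polynomial is comparable to a power of $t$. Thus $c(t)$ is generic for small $t$, its optimum is $v$, and $\delta(c(t))\ge\mathrm{const}\cdot t^{w_n}$. Some component σ of Σ contains points $p_l$ over $c(t_l)$, with $t_l\to0$. At these points

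$$|\ell_j|\ge\mathrm{const}\cdot t_l^{w_n},\qquad|\det A|\ge\rho^d\ge\mathrm{const}\cdot t_l^{\alpha dw_n}.\tag{3.3}$$

Since $\phi=v$ on σ, every cost occurring in σ lies in $\mathcal N$. Orient σ by $dz=dz_1\wedge\dots\wedge dz_n$.

*Step 2. A volume form.* The connected semialgebraic analytic manifold σ has an irreducible complex Zariski closure $E$ of dimension $n$. By the implicit function theorem, $E$ is smooth along σ, and σ is open in its real locus.

Let $V$ be the normalisation of the projective closure of $E$. It is defined over $\mathbb R$, and we regard σ as a subset of $V(\mathbb R)$. After passing to a subsequence, $p_l$ converges to a point $o\in V$, at which $c=0$.

By analytic continuation, $X$ agrees with a single polynomial map near the closure of σ. Hence

$$\omega=dz/\det A$$

is a rational $n$-form on $V$. We claim that

$$\operatorname{ord}_G\omega\le0\quad\text{for every prime divisor }G\subset V\text{ through }o.\tag{3.4}$$

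Near the image of $o$, some $d$ ambient coordinates η are étale coordinates on the complexification of $M$. Let $X_1,\dots,X_d$ be the corresponding components of $X$. For regular functions $h_1,\dots,h_n$ on an affine neighbourhood of that image, we have on $E$

$$dh_1\wedge\dots\wedge dh_n=\frac{\partial(X_1,\dots,X_d,h_1,\dots,h_n)}{\partial(\eta,z)}\;\omega.$$

Thus $h\mapsto dh_1\wedge\dots\wedge dh_{n-1}\wedge dh/\omega$ is a derivation of the coordinate ring of this affine part of $E$. By (F1), it also preserves the regular functions on the normalisation.

Normalisation is finite, so we can choose $h_1,\dots,h_{n-1}$ to be coordinates on $G$ at a general point. Choose $h$ regular on the normalisation, with a simple zero along $G$. Then $dh_1\wedge\dots\wedge dh_{n-1}\wedge dh$ has order zero along $G$ and is a regular multiple of ω. This proves (3.4).

*Step 3. The boundary of σ.* Let $Z$ be the Zariski closure in $V$ of $\partial\sigma=\bar\sigma\setminus\sigma$. Its dimension is at most $n-1$. We claim that, for every $(n-1)$-dimensional component $G$ of $Z$ through $o$,

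$$\alpha\operatorname{ord}_G\ell_j\ge1\quad\text{for some }j.\tag{3.5}$$

The set $G\cap\partial\sigma$ is Zariski dense in $G$, and $c'c-r^2$ does not vanish identically on $G$. So we can choose $b\in G\cap\partial\sigma$ with $|c(b)|<r$, near which $V$ and $G$ are smooth, $Z=G$, and each $\ell_j$ is a unit times $u^{e_j}$. Here $u$ is a real local equation of $G$ and $e_j=\operatorname{ord}_G\ell_j$. Near $b$, the set σ contains one side of $\{u=0\}$ in $V(\mathbb R)$.

The image of $b$ is an equilibrium. It is not a sink, since σ is closed in Σ. Approach $b$ within σ along a segment transverse to $G$. Lemma 3.1 gives $\rho\le\mathrm{const}\cdot|u|$, whereas $\delta\asymp|u|^{\max e_j}$. The rate bound implies (3.5).

*Step 4. A logarithmic form with a non-zero residue.* Let $L_j$ be the effective Cartier divisor on $V$ cut out by the projective hyperplane $\ell_j=0$. Choose a projective resolution $f:Y\to V$ over $\mathbb R$, with conjugation invariant snc divisors $D_0\subset D$ as follows. The divisor $D_0$ is the union of the exceptional locus and $f^{-1}(Z)$. The divisor $D$ contains in addition the $f^*L_j$ and the zeros and poles of the $z_i$, of $\det A$ and of ω.

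The curve $c(t)$ eventually avoids every algebraic hypersurface. So $p_l\notin f(D)$ for large $l$, and a subsequence converges in $Y(\mathbb R)$ to a point $q$ with $f(q)=o$.

Let $F_a=\{x_a=0\}$ be the components of $D$ through $q$. Near $q$,

$$z_i=\text{unit}\cdot\prod_ax_a^{\beta_{ia}},\qquad\beta_{ia}\in\mathbb Z_{\ge0}.$$

Take logarithms along the sequence and divide by $\log t_l$. This shows that $w$ lies in the column space of β. The rational independence of the $w_i$ forces β to have rank $n$. Thus exactly $n$ components pass through $q$, the matrix β is invertible, and

$$|x_a(p_l)|\asymp t_l^{\nu_a},\qquad\nu=\beta^{-1}w.$$

The $\nu_a$ are positive and rationally independent. In particular they are distinct, so conjugation cannot interchange two of the $F_a$. We may therefore take the $x_a$ to be real local coordinates. Moreover

$$\frac{dz}{z_1\cdots z_n}=\text{unit}\cdot\frac{dx_1\wedge\dots\wedge dx_n}{x_1\cdots x_n},\tag{3.6}$$

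where the unit has the value $\det\beta$ at $q$.

The set $\sigma^\circ=f^{-1}(\sigma)\setminus D_0$ is open and closed in $Y(\mathbb R)\setminus D_0$. It is thus a closed oriented submanifold of $Y\setminus D_0$, and has a Poincaré dual in $H^n(Y\setminus D_0,\mathbb C)$.

Each open real orthant at $q$ either lies in $\sigma^\circ$ or misses it, and at least one lies in it. In such an orthant, the path $|x_a|=t^{\nu_a}$ and (3.2) show that all the $z_i$ are positive. By (3.6), the form $\bigwedge_a dx_a/x_a$ therefore has the same sign on all these orthants, relative to the orientation of σ.

The small complex torus $|x_1|=\dots=|x_n|=\varepsilon$ meets each orthant once, transversally. Since the changes $x_a\mapsto-x_a$ preserve both the oriented torus and this form, all its intersections with $\sigma^\circ$ have the same sign. So the dual class of $\sigma^\circ$ does not vanish on the torus.

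A class of weight at most $2n-1$ does vanish on it, since its period is independent of ε and is $O(\varepsilon)$. By (F2), there is a rational $n$-form Ω, with reduced polar divisor $T\subset D_0$, such that

$$\operatorname{Res}_q\Omega\ne0.\tag{3.7}$$

*Step 5. Two families of divisors.* Choose an effective Cartier divisor $H$ on $V$ which avoids $o$ and contains $f(F)$ for every component $F$ of $D$ with $o\notin f(F)$. Replace $H$ by a multiple whose multiplicity along each of its components exceeds the order of ω there.

Let $\mathcal I$ consist of all sets of at most $n$ indices of the forms $\ell_j$, including the empty set. For $I\in\mathcal I$ define the divisor

$$\Lambda_I=\operatorname{div}_Y\omega-\Big\lfloor\alpha\sum_{j\in I}f^*L_j\Big\rfloor-f^*H.$$

We regard all sheaves $\mathcal O(\cdot)$ as sheaves of rational functions. By (F3), the sheaves $\mathcal O(\Lambda_I)$ have no higher direct images.

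By (3.6), (3.3) and (3.1),

$$\sum_a\nu_a\Big(1+\operatorname{ord}_{F_a}\omega-\alpha\sum_{j\in I}\operatorname{ord}_{F_a}\ell_j\Big)\ge\sum_iw_i-\alpha dw_n-\alpha nw_n>0.$$

Some bracket on the left is therefore positive. Equivalently,

$$\text{for each }I\in\mathcal I,\ \text{some }F_a\text{ has non-negative coefficient in }\Lambda_I.\tag{3.8}$$

By (3.4) and the normality of $V$, every local section $g$ of $f_*\mathcal O(\Lambda_I)$ is regular on $V$ and vanishes on the support of $H$. We now give each component $F$ of $T$ one label.

(i) If $o\notin f(F)$, the label is $0$. Here $g$ vanishes on $F$, since $f(F)\subset H$.

(ii) Suppose that $o\in f(F)\subset G$, where $G$ is a prime divisor of $V$ along which Ω has a pole. Then $G$ is a component of $Z$, and we take as label an index $j$ satisfying (3.5). If $j\in I$, then (3.4) shows that $g$ vanishes on $G$, and hence on $F$.

(iii) In the remaining case the label is $0$. By (3.4), no polar divisor of the function $\Omega/\omega$ on $V$ contains $f(F)$. By normality, this function is regular at a general point of $f(F)$. Hence $\operatorname{ord}_F\omega\le\operatorname{ord}_F\Omega=-1$, and again $g$ vanishes on $F$.

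Let $T_I$ be the sum of the components of $T$ with labels in $I\cup\{0\}$. We have shown that

$$f_*\mathcal O(\Lambda_I)\subset f_*\mathcal O(-T_I).\tag{3.9}$$

*Step 6. The residue must vanish.* To a family of divisors $\Theta_I$, $I\in\mathcal I$, which decreases as $I$ grows, associate the complex of sheaves

$$\mathcal C^p=\bigoplus_{I_0\subsetneq\dots\subsetneq I_p}\mathcal O(\Theta_{I_0}),$$

with the simplicial coboundary. A sheaf contained in every $\mathcal O(\Theta_I)$ maps diagonally into this complex. Let $\mathcal C_1$ and $\mathcal C_2$ be the complexes of the families $\Lambda_I$ and $-T_I$. By (3.9), $f_*\mathcal C_1\subset f_*\mathcal C_2$.

We first show that

$$H^n(Y,\mathcal O(-T))\longrightarrow\mathbb H^n(Y,\mathcal C_2)\quad\text{is injective}.\tag{3.10}$$

It suffices to check that $\mathcal C_2$ has cohomology sheaf $\mathcal O(-T)$ in degree zero and none in degrees $0<p<n$. In a completed local ring, with coordinates adapted to $T$, the complex splits according to monomials. A monomial outside the ideal of $T_\emptyset$ contributes nothing.

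For any other monomial, let $S$ be the set of labels of those local components of $T$ on which it does not vanish. Its contribution is the relative cochain complex of the order complexes of

$$\mathcal I\quad\text{and}\quad\mathcal I_S=\{I\in\mathcal I:I\cap S\ne\emptyset\}.$$

The first is a cone. If $S$ is empty, the cohomology is therefore $\mathbb C$ in degree zero. Otherwise $I\mapsto I\cap S$ is a deformation retraction of the second onto the barycentric subdivision of the $(n-1)$-skeleton of the simplex on $S$. The relative cohomology is then concentrated in degree $n$. This proves (3.10).

Let Θ be any divisor which is supported on $D$ near $q$. The function $1$ on $\{x_1\cdots x_n\ne0\}$ defines a Čech class $[1]$ in the local cohomology $H^n_q(\mathcal O(\Theta))$. This class is zero if some $F_a$ has non-negative coefficient in Θ, because $1$ then extends across that component.

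Take for Θ the infimum of $-T$ and all the $\Lambda_I$. Choose a Cartier divisor $H'$ on $V$ so large that $\Lambda=\operatorname{div}_Y\omega-f^*H'\le\Theta$. The quotient $\mathcal O(\Theta)/\mathcal O(\Lambda)$ has support of dimension less than $n$, so $[1]$ lifts to $H^n_q(\mathcal O(\Lambda))$. Let $\gamma\in H^n(Y,\mathcal O(\Lambda))$ be the image of such a lift.

The local cohomology at $q$ of a locally free sheaf is concentrated in degree $n$. Hence $\mathbb H^n_q(\mathcal C_1)$ embeds in $\bigoplus_IH^n_q(\mathcal O(\Lambda_I))$. By (3.8), γ therefore maps to zero in $\mathbb H^n(Y,\mathcal C_1)$. By (F3), the natural map from $H^n(Y,\mathcal O(\Lambda))$ to $\mathbb H^n(Y,\mathcal C_2)$ factors as

$$H^n(Y,\mathcal O(\Lambda))=H^n(V,f_*\mathcal O(\Lambda))\to\mathbb H^n(V,f_*\mathcal C_1)\to\mathbb H^n(V,f_*\mathcal C_2)\to\mathbb H^n(Y,\mathcal C_2),$$

and $\mathbb H^n(V,f_*\mathcal C_1)=\mathbb H^n(Y,\mathcal C_1)$. So this map kills γ. By (3.10), the image of γ in $H^n(Y,\mathcal O(-T))$ is zero.

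That image is the global class defined by $[1]$. Multiplication by Ω maps $\mathcal O(-T)$ into the canonical sheaf of $Y$, and the trace of the resulting class is $\operatorname{Res}_q\Omega$, up to a non-zero normalising factor [7, Chapter 5]. This contradicts (3.7). ∎

**COROLLARY 3.4.** *Let $\alpha(P,d)$ be the infimum of the exponents of the global $d$-dimensional realisations of $P$ which are algebraic at rest. For $d\ge m-1$,*

$$\frac n{n+d}\le\alpha(P,d)\le\frac1{1+\lfloor d/(m-1)\rfloor}.$$

*If $P$ is a product of simplices and $d$ is a positive multiple of $n$, then $\alpha(P,d)=n/(n+d)$, and the infimum is attained.*

PROOF. Combine Theorems 2.4 and 3.3. Any unused dimensions can be filled by a sphere carrying the gradient flow of a height function. For $d=n(k-1)$ one has $1/k=n/(n+d)$. ∎

## 4. Further remarks and conclusions

(a) Since $\mu\ge\delta$, the lower bounds apply also to rates of the form $\mathrm{const}\cdot\mu^\alpha$. For the cube, with $n$ dividing $d$, Theorem 2.4(c) shows that $n/(n+d)$ is the exact exponent for Helmke's gap μ, even among polynomial vector fields. For the simplex, the optimal exponent in the dimension $d=n$ of (1.1) is $1/2$, measured against δ. The output maps in Theorem 2.4 are smooth but not analytic.

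(b) Theorem 3.3 is not an artefact of admitting small costs. Its proof uses only costs near zero and the continuity of φ, and it allows finitely many further non-zero linear forms among the $\ell_j$. Let $c_0$ be a general normal vector of a face of dimension $s\ge1$, and vary $c_0$ in directions parallel to that face. For a polynomial realisation, the same proof gives $\alpha\ge s/(s+d)$ from the costs near $c_0$ alone.

(c) The lower bounds concern the rates at stable equilibria. They do not apply to systems which deliver an answer while continuing to oscillate. In the different model of population protocols, Dudek and Kosowski [6] have shown that non-stationary behaviour is necessary for the rapid detection of a small signal, and that oscillation achieves it. Also, our flows use the list of vertices, as (1.1) does, and we make no claim about the digital complexity of linear programming.

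Two questions remain open here. We have not proved the bound $n/(n+d)$ for arbitrary smooth realisations when $n\ge2$. Nor have we determined whether $d\,\alpha(P,d)$ tends to $n$ for every polytope, however many vertices it has.
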